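# Identification of Obstacles from American Option Values at One Maturity

Claude

*Autonomous unpublished manuscript*

**Abstract** The variational inequality for American options in the Black–Scholes model is considered, with the reward function as the unknown obstacle. We ask whether the value function at one maturity determines the reward. For one asset, consider piecewise $C^2$ rewards $\psi$ for which $L\psi$, with $L$ the generator, is locally bounded below and has a finite sign pattern. Within this class the answer is yes exactly when the pattern $-,+,-$ does not occur. For a positive interest rate, a put is determined and a sum of two puts with different strikes is not. For any number of assets, uniqueness is proved under a half-space condition. On an isolated bounded part of the continuation set, near whose boundary $L\psi$ is bounded and uniformly negative, every small change of the reward can be cancelled exactly by a correction outside that part.

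**Keywords** Variational inequalities, American options, identifiability, backward uniqueness, exact controllability.

## 1 Introduction

This paper treats an inverse problem for a variational inequality whose obstacle is unknown. Let $L=\Delta-\kappa$ on $\mathbb R^n$, with a constant $\kappa\ge0$. A *reward* is a continuous function with $|\psi(x)|\le Ce^{C|x|}$. Its *value function* is the unique continuous $v$ on $[0,\infty)\times\mathbb R^n$, with a bound of this kind on bounded time intervals, such that
$$v(0)=\psi,\qquad v\ge\psi,\qquad \lambda:=v_t-Lv\ge0,\qquad \lambda=0\ \text{ on }\{v>\psi\}.\tag{1.1}$$
Derivatives are taken in the sense of distributions. The function $v$ is the value of optimally stopping a discounted Brownian motion with horizon $t$, see [BL, PS]. We write
$$V_t\psi=v(t,\cdot),\qquad u=v-\psi,\qquad \Omega_t=\{x:u(t,x)>0\},$$
and call $\Omega_t$ the continuation set. The admissible rewards are
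$$U_{ad}=\{\psi:\ -L\psi\le\bar\lambda\ \text{ for some locally bounded function }\bar\lambda\}.$$
This is the one-sided constraint of Ito and Kunisch [IK], in the sign convention of option pricing. It allows convex kinks and excludes concave ones.

The Black–Scholes operator
$$\mathcal Lv=\tfrac{\sigma^2}{2}S^2v_{SS}+rSv_S-rv,\qquad \sigma,r>0,$$
is covered by (1.1). In the variable $x=\sqrt2\,\sigma^{-1}\log S$ it has the form $\partial_x^2+\beta\partial_x-r$. Multiplying $v$ and $\psi$ by $e^{\beta x/2}$ turns it into $L$ and preserves all signs. The same reduction applies to several assets with a nondegenerate covariance matrix.

Ito and Kunisch motivate the use of obstacles as controls by the problem of finding the reward from a measured value function $\bar v$. Working with a time-discretized model, they propose a regularized least squares formulation. In continuous time it reads
$$(P)\qquad\min\ \int_0^\infty|V_T\psi-\bar v|^2\,dS+\alpha\int_0^\infty|\psi_S|^2\,dS\quad\text{over rewards with }-\mathcal L\psi\le\bar\lambda .$$
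We ask the question that precedes any such computation: *does $V_T\psi$ determine $\psi$?*

Time discretization suggests that it always does. Let $v^k$ be the implicit Euler iterates for (1.1), starting from a bounded $v^0=\psi\in U_{ad}$. They increase with $k$. Where $v^k>\psi$ we have $v^k-v^{k-1}=\Delta t\,Lv^k$, and elsewhere $v^k=v^{k-1}$ and $Lv^k\le0$ a.e. Hence
$$v^{k-1}=v^k-\Delta t\,(Lv^k)^+,$$
so every iterate determines $\psi$. We shall see that this conclusion does not survive the passage to continuous time.

We mention some related work. Inverse optimal stopping has been studied with the diffusion as the unknown [EH], and with a time-dependent transfer as the unknown [KS]. The papers [JM, CKL] relate American rewards to European payoffs that have the same value on the continuation region. The closest result on recovering an obstacle is [CLLOZ], where a strictly superharmonic obstacle is determined from the full Dirichlet-to-Neumann map of an elliptic or parabolic obstacle problem. It is also observed there that, in the elliptic case, a small change of the obstacle off the contact set has no effect. That mechanism is absent from (1.1), because $\psi$ is also the initial value. On $U_{ad}$, problem (1.1) gives the flow $v_t=(Lv)^+$ studied in [AK], so our question is that of backward uniqueness for this flow. We are not aware of an earlier treatment. Exact controllability of the one-dimensional Stefan problem by boundary data is proved in [BFS]. Below, the only control is the time-independent obstacle, and no smoothness of the free boundary is assumed.

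We now state the results. For $n=1$, a reward $\psi\in U_{ad}$ is of *finite type* if finitely many points divide $\mathbb R$ into open intervals, on each of which $\psi$ is $C^2$ and either $L\psi\ge0$ throughout or $L\psi<0$ throughout.

**Theorem 1.1** *Let $n=1$, $T>0$, and let $\psi$ be of finite type. Then $\psi$ is the only reward of finite type with the value $V_T\psi$ if and only if there is an open interval $I$, possibly empty or unbounded, such that, as a measure,*
$$L\psi\le0\ \text{ on }I,\qquad L\psi\ge0\ \text{ on }\mathbb R\setminus I.\tag{1.2}$$

The criterion does not depend on $T$, and it can be checked without solving (1.1). Its two directions have counterparts in every dimension.

**Theorem 1.2** *Let $\psi,\tilde\psi\in U_{ad}$ satisfy $L\psi\ge0$ and $L\tilde\psi\ge0$ in an open half-space $\Pi$. Assume that, for $0<t<T$, every component of the continuation set $\Omega_t$ of $\psi$ meets $\Pi$. If $V_T\psi=V_T\tilde\psi$, then $\psi=\tilde\psi$.*

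**Theorem 1.3** *Let $\psi\in U_{ad}$ and $0<t_0<T$. Let $D\subset\Omega_{t_0}$ be nonempty, bounded, and at positive distance from $\Omega_{t_0}\setminus D$. Assume that*
$$-C_0\le L\psi\le-2c_0<0\quad\text{in a neighborhood of }\partial D.\tag{1.3}$$
*Then for every $\ell>0$ there is $\delta_*>0$ with the following property. Let $0<\delta\le\delta_*$, and let $\phi_0$ be continuous, vanish outside $D$, and satisfy*
$$|V_{t_0}(\psi+\phi_0)-V_{t_0}\psi|_\infty\le\delta,$$
*as is the case if $|\phi_0|_\infty\le\delta$. Then there is $\phi\in C^2$, compactly supported in $\{0<\operatorname{dist}(\cdot,D)<\ell\}$, with $|\phi|_\infty\le\delta^{3/4}$, $|\phi|_{C^2}\le\delta^{1/4}$ and*
$$V_t(\psi+\phi_0+\phi)=V_t\psi\quad\text{on }\mathbb R^n,\ \text{ for all }t\ge T.$$

Thus, near $\psi$, the values at all maturities $t\ge T$ place no restriction on the reward in $D$. As a consequence, minimizers of $(P)$ cannot converge to a sum of two puts, even for exact data (Example 3).

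Theorem 1.2 rests on backward uniqueness in a half-space [ESS]. For Theorem 1.3 we use the fact that the free boundary moves. If it reaches $x$ at time $\tau(x)$, a change of the reward at $x$ acts as a boundary control at that time. We take the control from the fundamental solution of Jones [J], which vanishes after a prescribed time. The nonlinear error turns out to be of higher order, and it is removed by iterating on shrinking time intervals in the manner of [LR].

**Remark 1.1** Theorem 1.1 makes no claim about competing rewards that are not of finite type. For $n\ge2$, Theorems 1.2 and 1.3 do not cover all rewards.

## 2 Properties of the value function

Solutions, subsolutions and supersolutions refer to $\partial_t-L$, and $P_t=e^{tL}$. A tilde marks objects that belong to a reward $\tilde\psi$. The facts in this section are of a standard kind, and we prove them in the form needed later.

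**Theorem 2.1** *Let $\psi$ and $\tilde\psi$ be rewards.*

(a) *$v$ is the smallest continuous supersolution of exponential growth above $\psi$. It is nondecreasing in $t$. Moreover $V_{t+s}=V_tV_s$ and $|V_t\psi-V_t\tilde\psi|_\infty\le|\psi-\tilde\psi|_\infty$.*

(b) *If $L\psi\le-c_0<0$ in $B_R(x)$ and $u(t,x)>0$, then $\sup_{B_R(x)}u(t,\cdot)\ge c_0R^2/(2n)$.*

(c) *There is no component of $\Omega_t$ on which $L\psi\le0$.*

*Proof.* (a) If $\hat v\ge\psi$ is such a supersolution, then $v-\hat v$ is a subsolution where it is positive. The maximum principle gives $v\le\hat v$. The choices $\hat v=v(\cdot+s)$ and $\hat v=\tilde v+|\psi-\tilde\psi|_\infty$ yield monotonicity and the estimate. Finally, $v(\cdot+s)$ satisfies (1.1) for the reward $v(s)$.

(b) In $\Omega_t\cap B_R(x)$ we have $\Delta u=v_t+\kappa u-L\psi\ge c_0$. So $u(t,y)-c_0|y-x|^2/(2n)$ is subharmonic there, positive at $x$, and negative on $\partial\Omega_t$. It is therefore positive somewhere on $\partial B_R(x)$.

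(c) Let $J$ be such a component. In $(0,t]\times J$ the function $u$ is a subsolution where it is positive, and it vanishes on the parabolic boundary. Hence $u=0$ there, a contradiction. $\square$

Part (a) of the next theorem is a Lewy–Stampacchia inequality, compare [IK, Theorem 2.1]. Part (b) corresponds to the continuity of the temperature in the Stefan problem [CF].

**Theorem 2.2** *Let $\psi\in U_{ad}$.*

(a) *If $-L\psi\le\bar\lambda$ in an open set $O$, for a constant $\bar\lambda\ge0$, then $0\le\lambda\le\bar\lambda$ in $(0,\infty)\times O$.*

(b) *For $t>0$, the function $w=v_t$ is a continuous subsolution with $\{w>0\}=\{u>0\}$. It has at most exponential growth, locally uniformly in $t$, and $\Delta v$ is locally bounded.*

*Proof.* (a) For $\varepsilon>0$, the function $\max(v-\varepsilon,\psi)$ equals $\psi$ near $\{u=0\}$. In $\{u>0\}$ it is the maximum of two functions $z$ with $z_t-Lz\le\bar\lambda$. So it satisfies this inequality in all of $(0,\infty)\times O$. Let $\varepsilon\to0$.

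(b) By (a), $v\in W^{2,1}_{p,loc}$ for $t>0$ and all $p<\infty$. Put $w=v_t$ on $\{u>0\}$ and $w=0$ elsewhere, so that $w=v_t$ a.e. If $w$ vanished at a point $(t,x)$ with $u(t,x)>0$, the strong maximum principle would give $w(s,x)=0$ for all $s\le t$, and then $u(t,x)=0$. Thus $\{w>0\}=\{u>0\}$.

The difference $v(\cdot+s)-v\ge0$ is a subsolution where it is positive, and hence everywhere. So $w$ is a nonnegative subsolution, also of the heat equation. The local $L^1$–$L^\infty$ estimate bounds it in terms of $|v|$ on a surrounding cylinder. This gives the growth bound, and shows that $\Delta v=w+\kappa v-\lambda$ is locally bounded.

It remains to prove continuity at a point with $u(\bar t,\bar x)=0$ and $\bar t>0$. Let
$$M(R)=\sup\{w(t,x):|t-\bar t|<R^2,\ |x-\bar x|<R\},\qquad M_0=\lim_{R\to0}M(R),$$
and $I_R=(\bar t-3R^2,\bar t-2R^2)$. By the weak Harnack inequality, the mean of $M(2R)-w\ge0$ over $I_R\times B_R(\bar x)$ is at most $C(M(2R)-M(R))$, which tends to $0$. For fixed $\varepsilon\in(0,1)$, the mean of $w$ over $I_R\times B_{\varepsilon R}(\bar x)$ therefore tends to $M_0$.

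On the other hand, $v(\bar t,\cdot)-v(\bar t-3R^2,\cdot)$ vanishes at $\bar x$, and its Laplacian is bounded near $\bar x$ independently of $R$. Its mean over $B_{\varepsilon R}(\bar x)$ is thus at most $C\varepsilon^2R^2$. This function dominates $\int_{I_R}w\,dt$. Hence $M_0\le C\varepsilon^2$ for every $\varepsilon$, and $M_0=0$. $\square$

## 3 Proof of Theorem 1.2

We use the following special case of the theorem of Escauriaza, Seregin and Šverák [ESS].

**(BU)** *Let $z_t=Lz$ in $(s,\infty)\times\Pi$, where $\Pi$ is a half-space and $s<T$. If $|z|\le Ce^{C|x|^2}$ in $(s,T]\times\Pi$ and $z(T,\cdot)=0$ in $\Pi$, then $z=0$ in $(s,T]\times\Pi$. No condition on $\partial\Pi$ is required.*

**Lemma 3.1** *Let $\psi,\tilde\psi\in U_{ad}$ and $V_T\psi=V_T\tilde\psi$. Assume that, for $0<t<T$, every component of $\Omega_t$ contains a nonempty open set on which $w(t,\cdot)=\tilde w(t,\cdot)$. Then $\psi=\tilde\psi$.*

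*Proof.* Let $J$ be a component of $\Omega_t$, and let $J'$ be the interior of the set in $J$ where $w(t,\cdot)=\tilde w(t,\cdot)$. If $x\in J\cap\overline{J'}$, then $\tilde w(t,x)=w(t,x)>0$ by continuity. Both functions are then solutions near $(t,x)$, hence analytic in the space variable, and so $x\in J'$. Thus $J'=J$. By the semigroup property we also have $w=\tilde w$ for $t\ge T$. Consequently $w=\tilde w$ wherever $w>0$.

Now let $w(t,x)=0$ with $0<t<T$, and let $t'$ be the largest time in $[t,T]$ with $w(t',x)=0$. We have $w(s,x)=\tilde w(s,x)$ for all $s>t'$, so $\tilde w(t',x)=0$. Since $\tilde\Omega_t\subset\tilde\Omega_{t'}$, it follows that $\tilde w(t,x)=0$. Hence $w=\tilde w$ everywhere, and integration from $0$ to $T$ gives $\psi=\tilde\psi$. $\square$

Under the assumptions of Theorem 1.2, Theorem 2.2(a) shows that $v-\tilde v$ is a solution in $(0,\infty)\times\Pi$. By (BU) it vanishes in $(0,T]\times\Pi$, and Lemma 3.1 applies. $\square$

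## 4 Proof of Theorem 1.3

Write $d(x)=\operatorname{dist}(x,D)$. We decrease $\ell$ so that (1.3) holds within distance $4\ell$ of $\partial D$ and $u(t_0,\cdot)=0$ on $\{d<4\ell\}\setminus D$. By continuity and Theorem 2.1(b), there is $t_1\in(t_0,T)$ such that
$$u(t_1,\cdot)=0\quad\text{on }\{\ell\le d\le3\ell\}.\tag{4.1}$$
Let $\omega=\{d<2\ell\}$, and define the arrival time of the free boundary by
$$\tau(x)=\max\big(\{t_0\}\cup\{t\in[t_0,t_1]:u(t,x)=0\}\big)\ \text{ in }\omega,\qquad\tau=t_1\ \text{ outside }\omega.$$
Then $\tau=t_0$ on $D$ and $\tau=t_1$ on $\{d\ge\ell\}$. For $x\in\omega$ and $t_0<t\le t_1$, we have $u(t,x)>0$ exactly when $t>\tau(x)$. Constants in this section depend only on the objects fixed so far.

The first lemma adapts a maximum principle argument of Caffarelli [C].

**Lemma 4.1** *There are $m\ge2$ and $c,C>0$ such that*
$$u(t,x)-u(s,x)\ge c(t-s)^m\quad\text{for }x\in\omega,\ \ \tau(x)\le s\le t\le t_1,\tag{4.2}$$
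$$|\tau(x)-\tau(y)|\le C|x-y|^{1/m}\quad\text{for }x,y\in\mathbb R^n.\tag{4.3}$$

*Proof.* The compact set $D_0=\{x\in D:\operatorname{dist}(x,\partial D)\ge\ell\}$ lies in $\Omega_{t'}$ for some $t'\in(0,t_0)$. For $t'\le t\le t_1$, the function $u(t,\cdot)\ge0$ has a locally bounded Laplacian within distance $4\ell$ of $\partial D$, uniformly in $t$. Harnack's inequality and the gradient estimate, on balls of radius proportional to $\sqrt{u(t,x)}$, give
$$|\nabla u|^2\le Cu\quad\text{for }t'\le t\le t_1,\ \operatorname{dist}(x,\partial D)\le3\ell.\tag{4.4}$$
Let $\gamma=1-1/m$ and $G=\{u>0\}\cap\big((t',t_1]\times(\omega\setminus D_0)\big)$. If $m$ is large, then by (1.3) and (4.4) we have in $G$
$$(\partial_t-L)u^\gamma=\gamma u^{\gamma-1}\Big[L\psi+(1-\gamma)\Big(\frac{|\nabla u|^2}{u}+\frac{\kappa u}{\gamma}\Big)\Big]\le-c_0\gamma u^{\gamma-1}\le-c'$$
for some $c'>0$. With $\mu=c'/(2t_0)$ and any $A>0$, the function
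$$W=Aw-u^\gamma+\mu\big((t_0-t)^+\big)^2$$
is therefore a supersolution in $G$.

It is nonnegative where $u=0$, in particular on $\partial\omega$. The function $w$ has a positive lower bound on the compact sets $[t',t_1]\times D_0$ and $\{(t',x):x\in\bar\omega,\ u^\gamma\ge\mu(t_0-t')^2\}$. So for large $A$ we also have $W\ge0$ on $[t',t_1]\times D_0$ and at $t=t'$. The maximum principle gives $Aw\ge u^\gamma$ on $[t_0,t_1]\times\omega$. Thus $\partial_tu^{1/m}\ge1/(mA)$ for $t>\tau(x)$, which implies (4.2).

For (4.3) we may assume $|x-y|<\ell$ and $\tau(x)<\tau(y)$. Then $d(x)<\ell$, $y\in\omega\setminus D$ and $u(\tau(y),y)=0$. By (4.2) and (4.4),
$$c(\tau(y)-\tau(x))^m\le u(\tau(y),x)\le C|x-y|.\qquad\square$$

For small $\delta>0$ we introduce the scales
$$h=|\log\delta|^{-1/4},\qquad\nu=\delta^{1/(16m^2)},\qquad\varepsilon=\delta^{1/(4m)},\qquad\rho=c_1\delta^{1/4}.$$
The constant $c_1$ is chosen by (4.3) so that $|\tau(x)-\tau(y)|\le\varepsilon/2$ whenever $|x-y|\le\rho$. As $\delta\to0$ we have $\rho\ll\varepsilon\ll\nu\ll h$ and $e^{C/h^2}=\delta^{-o(1)}$.

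**Lemma 4.2** *Let $\eta=1/(32m^2)$. For all sufficiently small $\delta$ the following holds. Let $t_0\le s\le t_1-5h$, and let $\hat\psi$ be a reward with*
$$\hat\psi=\psi\ \text{ on }\{\tau>s\},\qquad|V_s\hat\psi-V_s\psi|_\infty\le\delta.\tag{4.5}$$
*Then there is $\phi\in C_c^\infty(\{s+h<\tau<s+4h\})$ such that*
$$|\phi|_\infty\le\delta^{4/5},\qquad|\phi|_{C^2}\le\delta^{1/3},\tag{4.6}$$
$$|V_{s+4h}(\hat\psi+\phi)-V_{s+4h}\psi|_\infty\le\delta^{1+\eta}.\tag{4.7}$$

*Proof. Step 1: the free boundary moves little.* Let $\phi$ be any function in $C_c^\infty(\{s+h<\tau<s+4h\})$ that satisfies (4.6), and put $\tilde\psi=\hat\psi+\phi$. We claim that for $s+\varepsilon\le t\le t_1-\varepsilon$,
$$\begin{cases}\tilde u(t,x)>0&\text{if }x\in\omega,\ \tau(x)\le t-\varepsilon,\\ \tilde u(t,x)=0&\text{if }x\in\omega,\ \tau(x)\ge t+\varepsilon,\\ \tilde v(t,x)=v(t,x)&\text{if }x\notin\omega.\end{cases}\tag{4.8}$$
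By Theorem 2.1(a), $|\tilde v-v|\le\delta+\delta^{4/5}\le\delta^{3/4}$ from time $s$ on. In the first case, (4.2) gives
$$\tilde u(t,x)\ge\tilde v(t,x)-\tilde v(t-\varepsilon,x)\ge c\,\delta^{1/4}-2\delta^{3/4}>0.$$
In the second case, $\tau>t$ on $B_\rho(x)$, and $u(t,\cdot)=0$ there by the definition of $\tau$ and (4.1). On this ball $L\tilde\psi\le-c_0$ and $\tilde u(t,\cdot)\le2\delta^{3/4}<c_0\rho^2/(2n)$. Theorem 2.1(b) gives $\tilde u(t,x)=0$.

In particular $\tilde v=\psi=v$ on $\{\ell<d<2\ell\}$ up to time $t_1-\varepsilon$. The function equal to $\tilde v$ in $\omega$ and to $v$ outside $\omega$ then solves (1.1) for $\tilde\psi$ up to that time. Uniqueness proves the third case.

*Step 2: the linear control.* Since
$$\int_{s+h}^{s+2h}\big|\{x\in\omega:|\tau(x)-t|\le2\nu\}\big|\,dt\le4\nu|\omega|,$$
there is $s'\in[s+h,s+2h]$ for which $\{|\tau-s'|\le2\nu\}$ has measure at most $C\nu/h$. Let $f=V_{s'}\hat\psi-V_{s'}\psi$. Then $|f|\le\delta$, and (4.8) with $\phi=0$ shows that $f=0$ on $\{\tau\ge s'+\varepsilon\}$.

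Multiply $f$ by a continuous function of $\tau$ with values in $[0,1]$, equal to $1$ for $\tau\le s'-2\nu$ and to $0$ for $\tau\ge s'-\nu$. Call the product $f_1$, and put
$$E(t,\cdot)=P_{t-s'}|f-f_1|,\qquad s''=s+4h.$$
We have $|f-f_1|_{L^1}\le C\delta\nu/h$, and therefore
$$0\le E(s'',\cdot)\le Ch^{-1-n/2}\,\delta\nu.\tag{4.9}$$

Following [J], fix a function $\chi$ with $\chi=1$ on $(-\infty,\frac12]$, $\chi=0$ on $[1,\infty)$ and $|\chi^{(j)}|\le C^{j+1}(j!)^{3/2}$. For $t>0$ define
$$\theta(t)=\frac{\chi(t/h)}{\sqrt{4\pi t}},\qquad\Gamma(t,\xi)=\sum_{j\ge0}\theta^{(j)}(t)\frac{\xi^{2j}}{(2j)!}.$$
Then $\Gamma_t=\Gamma_{\xi\xi}$, $\Gamma$ is the Gaussian kernel for $t\le h/2$, and $\Gamma=0$ for $t\ge h$. For $t\ge h/2$ we have $|\theta^{(j)}|\le(C/h)^{j+1}(j!)^{3/2}$. Since $(2j)!\ge(j!)^2$ and $\sum_jX^j/\sqrt{j!}\le\sqrt2\,e^{X^2}$, the function $\Gamma$ and its first derivatives are bounded by $e^{C/h^2}$ for $t\ge h/2$ and $|\xi|\le\operatorname{diam}\omega$. Set
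$$H(s'+t,x)=e^{-\kappa t}\int\prod_{i=1}^n\Gamma(t,x_i-y_i)\,f_1(y)\,dy.$$
This is a solution with $H(s',\cdot)=f_1$. It vanishes from time $s'+h$ on, and $|H|\le\delta e^{C/h^2}$ in $\omega$.

By (4.3), the set $Z=\omega\cap\{\tau\ge s'-\nu/2\}$ has distance at least $c\nu^m$ from the support of $f_1$. Up to time $s'+h/2$, the Gaussian kernel thus gives $|H_t|+|\nabla H|\le C\delta\nu^{-2m}$ on $Z$. For $x\in Z$ we extend $H$ continuously by zero to times before $s'$. Then
$$|H_t|+|\nabla H|\le\Lambda:=\delta\,\nu^{-2m}e^{C/h^2}\quad\text{on }\mathbb R\times Z.\tag{4.10}$$

*Step 3: the correction of the reward.* Let
$$g(y)=H(\tau(y)-3\varepsilon,y)\ \text{ if }\tau(y)>s'+3\varepsilon,\qquad g(y)=0\ \text{ otherwise},$$
and let $\phi$ be a standard mollification of $g$ with radius $\rho$. Then
$$\operatorname{supp}\phi\subset\{s'+2\varepsilon\le\tau\le s'+h+4\varepsilon\}.\tag{4.11}$$
Moreover $|\phi|_\infty\le\delta^{1-o(1)}$ and $|\phi|_{C^2}\le C\rho^{-2}|g|_\infty\le\delta^{1/2-o(1)}$. So (4.6) holds, and Step 1 applies to $\tilde\psi=\hat\psi+\phi$.

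Suppose that $s'\le t\le s''$, $|t-\tau(x)|\le\varepsilon$ and $y\in B_\rho(x)$. Then $B_\rho(x)\subset Z$ and $|\tau(y)-3\varepsilon-t|\le5\varepsilon$. By (4.10), $|g(y)-H(t,x)|\le6\Lambda\varepsilon$. Averaging in $y$ gives
$$|\phi(x)-H(t,x)|\le e_0:=6\Lambda\varepsilon=\delta^{1+\frac1{8m}-o(1)}\quad\text{if }s'\le t\le s'',\ |t-\tau(x)|\le\varepsilon.\tag{4.12}$$

By (4.8) for $\hat\psi$ and monotonicity in time, $V_t\hat\psi=\psi$ near $\operatorname{supp}\phi$ for all $t\le s'$. There $L(\psi+\phi)\le0$. Hence $V_t\hat\psi+\phi$ solves (1.1) for $\tilde\psi$ up to time $s'$, and $z=\tilde v-v$ satisfies
$$z(s',\cdot)=f+\phi.\tag{4.13}$$

*Step 4: comparison.* Let $G=\{(t,x)\in(s',s'']\times\omega:\tilde u>0\}$. In $G$, the function $\tilde v$ is a solution and $v$ is a supersolution, so $z-H-E-e_0$ is a subsolution. By (4.8) we have $\tau(x)\le t+\varepsilon$ on $\bar G$. In particular $\bar G$ stays away from $\partial\omega$.

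At points of $\bar G$ with $t=s'$, (4.11) and (4.13) give $z=f\le H+E$. At the other points of $\bar G\setminus G$ we have $\tilde u=0$, so $|t-\tau(x)|\le\varepsilon$ by (4.8). There $\hat\psi=\psi$, and by (4.12)
$$z=\tilde\psi-v\le\tilde\psi-\psi=\phi\le H+e_0.$$
The maximum principle gives $z\le H+E+e_0$ in $G$. If $x\in\omega$ and $(s'',x)\notin G$, then $\tau(x)>s''-\varepsilon$, so $z(s'',x)\le\phi(x)=0$. Since $H(s'',\cdot)=0$, we conclude that $z(s'',\cdot)\le E(s'',\cdot)+e_0$ in $\omega$.

For the opposite bound take $G'=\{(t,x)\in(s',s'']\times\omega:t>\tau(x)\}$, where $v$ is a solution and $\tilde v$ is a supersolution. At $t=s'$ we have $z=f\ge H-E$ on $\overline{G'}$. On the lateral boundary $t=\tau(x)$ we have $v=\psi$, and so $z\ge\phi\ge H-e_0$. Hence $z\ge H-E-e_0$ in $G'$. If $x\in\omega$ and $(s'',x)\notin G'$, then $z(s'',x)\ge\phi(x)=0$.

Outside $\omega$ we have $z=0$ by (4.8). Altogether, (4.9) and (4.12) give
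$$|z(s'',\cdot)|_\infty\le\delta^{1+\frac1{16m^2}-o(1)}+\delta^{1+\frac1{8m}-o(1)}\le\delta^{1+\eta}.\qquad\square$$

To finish the proof of Theorem 1.3, put
$$\delta_k=\delta^{(1+\eta)^k},\qquad h_k=|\log\delta_k|^{-1/4}=(1+\eta)^{-k/4}h_0,\qquad s_0=t_0,\quad s_{k+1}=s_k+4h_k.$$
If $\delta_*$ is small, then $t_0+5\sum_kh_k\le t_1$. The reward $\psi_0=\psi+\phi_0$ satisfies (4.5) with $(s_0,\delta_0)$. Lemma 4.2 produces successive corrections $\phi_{k+1}$ such that $\psi_{k+1}=\psi_k+\phi_{k+1}$ satisfies (4.5) with $(s_{k+1},\delta_{k+1})$.

By (4.6), the series $\phi=\sum_{k\ge1}\phi_k$ converges in $C^2$ and obeys the stated bounds for small $\delta_*$. Its support lies in $\{t_0+h_0\le\tau\le t_0+4\sum_kh_k\}$, which is a compact subset of $\{0<d<\ell\}$. For $t\ge T$, Theorem 2.1(a) gives $|V_t\psi_k-V_t\psi|_\infty\le\delta_k$. Letting $k\to\infty$ completes the proof. $\square$

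## 5 Proof of Theorem 1.1

*Sufficiency of (1.2).* Write $I=(a,b)$, with $a=b$ if $I$ is empty. Let $\tilde\psi$ be of finite type with $V_T\tilde\psi=V_T\psi$. Fix $t\in(0,T)$ and a component $J$ of $\Omega_t$. By Theorem 2.1(c), $J\not\subset I$. After a reflection we may assume that $J$ meets $\Pi=(b,\infty)$. By Theorem 2.2(a), $w$ is a nonnegative solution in $(0,\infty)\times\Pi$, so $\Pi\subset J$ by the strong maximum principle. In view of Lemma 3.1, it suffices to show that $w(t,\cdot)=\tilde w(t,\cdot)$ near $+\infty$.

If $L\tilde\psi\ge0$ near $+\infty$, this follows from (BU). Otherwise $L\tilde\psi<0$ on some half-line $\Pi'=(b',\infty)\subset\Pi$. By Theorem 2.1(c),
$$\tilde\Omega_s\cap\Pi'=(b',\xi(s))$$
with a nondecreasing function $\xi$ taking values in $[b',\infty]$. Let $t^*$ be the smaller of $T$ and $\inf\{s>0:\xi(s)=\infty\}$. By (BU) and the semigroup property, $w=\tilde w$ in $(t^*,\infty)\times\Pi'$. So we only have to exclude $t\le t^*$.

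If $t\le t^*$, then $\Pi\subset\Omega_{t^*}$, and continuity gives $\tilde w(t^*,\cdot)=w(t^*,\cdot)>0$ on $\Pi'$. At a fixed earlier time, $w$ is positive on some interval in $\Pi$. Comparison with the Dirichlet heat kernel of $\Pi$ yields a constant $C$ such that
$$w(t^*,x)\ge e^{-Cx^2}\quad\text{for large }x.$$
For every $s\in(0,t^*)$, the function $\tilde w(s,\cdot)$ vanishes to the right of $\xi(s)<\infty$. Theorem 2.2(b) then gives
$$\tilde w(t^*,x)\le\big(P_{t^*-s}\tilde w(s,\cdot)\big)(x)\le e^{-x^2/(8(t^*-s))}\quad\text{for large }x.$$
The two bounds are incompatible when $s$ is close to $t^*$.

*Necessity of (1.2).* Call an interval of the partition of $\psi$ negative if $L\psi<0$ on it. Off the negative intervals the measure $L\psi$ is nonnegative, since $\psi\in U_{ad}$ excludes negative atoms. If (1.2) fails, there are therefore two consecutive negative intervals whose gap $[p,q]$, possibly a point, has positive $L\psi$-measure. Choose $p'<p$ and $q'>q$ in these two intervals. By Theorem 2.1(b), there is $t_0\in(0,T)$ such that $u(t_0,\cdot)=0$ near $p'$ and $q'$.

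For $0<t\le t_0$ the set $D_t=\Omega_t\cap(p',q')$ is nonempty, because otherwise $-L\psi=\lambda\ge0$ on $(p',q')$. Each of its components meets $[p,q]$ by Theorem 2.1(c), and then contains $(p,q)$ by the strong maximum principle for $w$. Hence $D_t$ is an interval and $[p,q]\subset\overline{D_t}$.

We claim that $\overline{D_t}\subset D_{t_0}$ for $t<t_0$. Suppose an endpoint $\bar x$ of $D_t$ is not in $\Omega_{t_0}$. The function $U=v(t_0,\cdot)-v(t,\cdot)\ge0$ is $C^1$ by Theorem 2.2(b) and vanishes at $\bar x$, so $U'(\bar x)=0$. But $w$ is a positive solution in $(t,t_0]\times D_t$. Hopf's lemma and integration in time give $U(x)\ge c|x-\bar x|$ for $x\in D_t$ near $\bar x$, a contradiction.

So the endpoints of $D=D_{t_0}$ lie in $(p',p)$ and $(q,q')$, where $L\psi$ is continuous and negative. Theorem 1.3 applies. Take $\ell$ small, and let $\phi_0\in C_c^\infty((q,\sup D))$ be nonzero and small in $C^2$. Then $\phi_0+\phi$ is nonzero, small in $C^2$, and supported in a fixed compact subset of the two negative intervals. Hence $\psi+\phi_0+\phi$ is a different reward of finite type with the same value at time $T$. $\square$

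## 6 Some examples

We return to the Black–Scholes model with $r>0$.

**Example 1** Let $\psi$ be convex and piecewise linear, equal to $a_i+b_iS$ on its consecutive pieces, $i=0,\dots,N$. Then $\mathcal L\psi=-ra_i$ on these pieces, there is a positive atom at each kink, and $a_0>\dots>a_N$. So (1.2) holds exactly when at most one intercept $a_i$ is positive. The put, the call and the straddle are therefore determined among rewards of finite type. The reward
$$\psi(S)=(K_1-S)^++(K_2-S)^+,\qquad0<K_1<K_2,\tag{6.1}$$
is not determined, whatever the maturity.

**Example 2** For the basket put $\psi=(K-\sum_iS_i)^+$ we have $v>0$ for $t>0$, so $\Omega_t$ contains the connected set $\{\psi=0\}$. Outside this set $\mathcal L\psi=-rK$, and Theorem 2.1(c) shows that $\Omega_t$ is connected. By Theorem 1.2, its value at one maturity determines the basket put among all rewards in $U_{ad}$ that vanish for large $S_1$.

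**Example 3** Let $\psi$ be given by (6.1), and consider $(P)$ with exact data $\bar v=V_T\psi$ and a constant $\bar\lambda>r(K_1+K_2)$. We show that no sequence of minimizers converges to $\psi$, for any choice of the parameters $\alpha>0$.

Section 5 provides $t_0$ and an interval $D$ containing the point $x_1$ that corresponds to $K_1$. Define $\phi_0\ge0$ by replacing $\psi$ with its chord on $[K_1-\epsilon,K_1+\epsilon]$. This lowers $\int|\psi_S|^2dS$ by $\epsilon/2$, and $\phi_0\le C\epsilon$.

Let $\Phi$ be the fundamental solution of $\partial_t-L$. Near the kink and for small $t$,
$$v-\psi\ge P_t\psi-\psi\ge c\sqrt t-C|x-x_1|.$$
Together with monotonicity in time, this gives $v\ge\psi+\phi_0$ for $t\ge M\epsilon^2$, where $M$ is a large constant. For $t\le M\epsilon^2$ we have $A\epsilon^2\Phi(t+\epsilon^2,x-x_1)\ge\phi_0$, with $A$ independent of $\epsilon$. So $v+A\epsilon^2\Phi(t+\epsilon^2,x-x_1)$ is a supersolution above $\psi+\phi_0$, and
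$$0\le V_{t_0}(\psi+\phi_0)-V_{t_0}\psi\le C\epsilon^2.$$

Theorem 1.3, with a small fixed $\ell$, gives a correction with $|\phi|_\infty\le C\epsilon^{3/2}$ and $|\phi|_{C^2}\le C\epsilon^{1/2}$. Near the support of $\phi$, the reward $\psi+\phi_0$ is locally affine in $S$. Integration by parts then shows that $\tilde\psi=\psi+\phi_0+\phi$ satisfies
$$\int|\tilde\psi_S|^2dS\le\int|\psi_S|^2dS-\frac\epsilon2+C\epsilon^2.$$
Fix $\epsilon$ so small that $C\epsilon<\frac12$ and $-\mathcal L\tilde\psi\le\bar\lambda$. Since $V_T\tilde\psi=\bar v$, every minimizer $\psi^\alpha$ of $(P)$ satisfies
$$\int|\psi^\alpha_S|^2dS\le\int|\tilde\psi_S|^2dS<\int|\psi_S|^2dS.$$
By weak lower semicontinuity, minimizers cannot converge to $\psi$, even in the sense of distributions.
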